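# A short proof of a corrected generalization bound for the Markov-ensemble SVM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jiang, Yang, Zou and Xu stated a fast generalization bound, and a resulting learning rate, for convex combinations of support vector machines trained on uniformly ergodic Markov chains. Both statements are false as printed, even for independent samples in dimension one, so neither can be proved at full strength. This paper gives a short, self-contained proof of a corrected theorem, which holds for every distribution and contains an explicit noise term. The proof uses one martingale identity and one integration over level sets. For label noise at most 1/3, with the Bayes rule as reference function, it gives the published inequalities with the published constants, under two conditions that the original argument uses without stating them. Counterexamples show that none of these three conditions can simply be deleted.

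**Keywords:** SVM; Markov sampling; generalization bounds; Poisson equation; noise condition

**Mathematics Subject Classification:** 60J05, 68Q32

## 1. Introduction

The support vector machine (SVM) [1] has a well-developed error analysis. Zhang [2] bounded the excess misclassification rate by the excess hinge risk. Massart and Nédélec [3] described how classification rates depend on the level of label noise. Steinwart and Scovel [4] and Lecué [5] obtained fast rates for the hinge loss under noise conditions. For dependent samples, Steinwart and Christmann [6] and Hang et al. [7] derived oracle inequalities from Bernstein inequalities and a variance condition. Xu et al. [8] studied SVM with Markov sampling.

Recently, Jiang et al. [9] proposed the SVM based on non-hyperparameter tuning (SNHT), which averages several SVMs trained on Markov samples. Their main result is a generalization bound [9, Theorem 4.1], from which they deduce a rate close to $1/N$ [9, Theorem 4.2]. Their argument quotes a Bernstein inequality of the kind proved by Samson [10], converts it into ratio inequalities, and estimates two sample errors separately. It also treats the excess loss as positive, which fails for noisy labels. As we show, the conclusions then fail too.

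The core idea of this paper is to compare the deviation of an empirical mean with a small multiple of $\mathbb E|g|$. This comparison has a direct proof for Markov chains and allows $g$ to change sign. Its ingredients have the following origins.

The martingale is that of Donsker and Varadhan [11], which Cerf [12] used for non-asymptotic bounds. Glynn and Ormoneit [13] used the Poisson equation to prove concentration for uniformly ergodic chains; see Huang and Li [14] and Zhu [15] for related Bernstein inequalities. Integrating relative deviations over level sets goes back to Vapnik [1], and Cortes et al. [16] combined it with shifted levels and sup-norm covers. Here the shift is proportional to the level. An entropy integral similar to the resulting one appears in the work of Doron-Arad et al. [17] on online regression.

The contributions are the following.

- We disprove Theorems 4.1 and 4.2 of [9] as printed.
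- We prove a corrected bound without quoting any concentration inequality. Under explicit conditions it gives the published inequalities, and their sample size threshold $N^*$ is not needed.
- We prove consistency under the corrected approximation condition, with no assumption on the noise or on the norms of the trained models.

Section 2 fixes the notation, and Section 3 recalls the published claims. Section 4 states the tools and the main results, Section 5 discusses the hypotheses, and Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries

This section collects the definitions used below.

### 2.1. SVM algorithm

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $\rho$ be a distribution on $\mathcal Z=\mathcal X\times\{-1,1\}$. We write $\mathbb E$ for the $\rho$-mean, $\mathbb E_S$ for the empirical mean over a sample $S$, and $\mathbf E$ for expectation over the random sample.

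Let $\mathcal H_K$ be the reproducing kernel Hilbert space of a Mercer kernel $K$, and let $\kappa=\max_x\sqrt{K(x,x)}>0$, so that $\|h\|_\infty\le\kappa\|h\|_K$. The kernel used in [9] is linear. Put $\mathcal B_R=\{h:\|h\|_K\le R\}$.

The hinge loss is $\ell(h,z)=(1-yh(x))_+$, with risks $\mathcal R(h)=\mathbb E\ell(h,\cdot)$ and $\mathcal R_S(h)=\mathbb E_S\ell(h,\cdot)$. The regression function is $f_\rho(x)=\mathbb E(y\mid x)$. The Bayes rule is $f_c=\operatorname{sgn}f_\rho$, where $\operatorname{sgn}0=1$. The misclassification rate is denoted by $L$, and $L^*=L(f_c)$. For $\lambda>0$, define

$$h_\lambda=\arg\min_{h\in\mathcal H_K}\{\mathcal R(h)+\lambda\|h\|_K^2\},\qquad \mathcal D(\lambda)=\mathcal R(h_\lambda)-\mathcal R(f_c)+\lambda\|h_\lambda\|_K^2 .$$

The covering number $\mathcal N(\mathcal G,v)$ is the least number of closed sup-norm balls of radius $v$, with measurable centers, that cover $\mathcal G$. As in [9], we assume that for some $r,C_r>0$,

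$$\ln\mathcal N(\mathcal B_1,v)\le C_rv^{-r}\qquad\text{for all }v>0. \tag{2.1}$$

For the linear kernel every $r>0$ is admissible. In all cases $C_r\kappa^{-r}\ge\ln2>1/2$, because $\mathcal B_1$ has sup-norm diameter $2\kappa$, so that $\mathcal N(\mathcal B_1,v)\ge2$ for $v<\kappa$.

### 2.2. U.e.M.c.

**Definition 2.1.** *A sample $S=(z_1,\dots,z_n)$ is a uniformly ergodic Markov chain (u.e.M.c.) sample if it is a Markov chain, with any initial law, whose transition kernel $P$ satisfies*

$$\sup_{z,A}|P^j(A\mid z)-\rho(A)|\le\gamma_0\varrho^j\qquad(j\ge1)$$

*for constants $\gamma_0\ge1$ and $0<\varrho<1$. We put $\Gamma^2=2\gamma_0/(1-\sqrt\varrho)^2$.*

**Remark 2.1.** The constant $\Gamma$ is written $\|\Gamma'\|$ in [9]. A normalization such as $\gamma_0\ge1$ is needed, since otherwise $\Gamma$ could be taken arbitrarily small for independent samples. With it, the displayed inequality also holds for $j=0$.

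## 3. Algorithm and published bounds

This section recalls the estimator and the claims made about it.

### 3.1. SNHT algorithm

For $1\le t\le T$, fix $\lambda_t>0$ and let $S_t$ be a u.e.M.c. sample of fixed size $N_t$. The samples share the constants $\gamma_0,\varrho$ and may depend on one another. The output is

$$f_{\mathbf z,\lambda}=\sum_{t=1}^T\alpha_th_{\mathbf z,\lambda_t},\qquad h_{\mathbf z,\lambda_t}=\arg\min_{h\in\mathcal H_K}\{\mathcal R_{S_t}(h)+\lambda_t\|h\|_K^2\}.$$

The weights satisfy $\alpha_t\ge0$ and $\sum_t\alpha_t=1$, and may depend arbitrarily on the data. This is the model analyzed in the proofs of [9].

### 3.2. Published bounds

Let $0<\eta<1$, $c'=\Gamma^2\ln(2T/\eta)$ and $0<R\le M/\kappa$. The generalization bound in question has a parameter $\tau$ and reads

$$\mathcal R(f_{\mathbf z,\lambda})-\mathcal R(f_c)\le\sum_{t=1}^T\alpha_t\Big\{\frac{c_1}{N_t^{1-\tau r}}+3\mathcal D(\lambda_t)+\frac{112c'\big(\kappa\sqrt{\mathcal D(\lambda_t)/\lambda_t}+33M\big)}{N_t}\Big\}, \tag{3.1}$$

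where $c_1=3584M^{r+1}C_r\Gamma^24^r\kappa^{-r}$. For the rate, one assumes that for some $0<s\le1$ and $1<\beta<1/(1-s)$,

$$\mathcal D(\lambda)\le C_s\lambda^s\ \ (\lambda>0),\qquad\lambda_t=(tN_t)^{-\beta},\qquad N:=\min_tN_t\ge T. \tag{3.2}$$

The rate is

$$L(\operatorname{sgn}f_{\mathbf z,\lambda})-L^*\le\big(c_1+3C_s+112c'\kappa C_s^{1/2}+3696c'M\big)N^{(1-s)\beta-1}. \tag{3.3}$$

Theorems 4.1 and 4.2 of [9] assert (3.1) and (3.3) with confidence $1-\eta$ once every $N_t$ is at least

$$N^*=\big(1792M\Gamma^2(C_r(4M/\kappa)^r+\ln(2T/\eta))\big)^{1/(1-\tau-\tau r)}.$$

In the *printed version*, $f_\rho$ stands in place of $f_c$ in (3.1) and in $\mathcal D$, and $M$ is a bound for $|f_\rho|$. The hinge risk, however, is minimized by $f_c$. The two versions coincide for noise-free labels, and then $M\ge1$.

**Remark 3.1.** The proof of [9, Proposition 4.3] makes three tacit assumptions.

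(1) It uses $\ell(h,z)-\ell(f_\rho,z)>0$ for $h\in\mathcal B_R$. At $h=0$ this says $yf_\rho(x)>0$, which means that the labels are noise-free.

(2) It applies an estimate for $\mathcal B_R$ to the trained models. It therefore needs

$$h_{\mathbf z,\lambda_t}\in\mathcal B_R\qquad(1\le t\le T). \tag{3.4}$$

(3) It uses $\varepsilon\ge N_t^{-\tau}$ for an $\varepsilon$ of order $N_t^{\tau r-1}$. For large $N_t$ this requires $\tau\ge1/(1+r)$.

## 4. Estimation of generalization ability

In this section we state three tools and then the corrected bounds. For $0<a\le1$, we measure label noise by

$$\psi(a)=\mathbb E(a-|f_\rho|)_+ .$$

Always $\psi(a)\le a$. Under the condition of [3] that $|f_\rho|\ge a$ almost surely, $\psi(a)=0$.

### 4.1. Main tools

The Markov property is used only in the first lemma.

**Lemma 4.1.** *Let $S$ be a u.e.M.c. sample of size $n$, let $f$ be measurable with $|f|\le1$, and let $0<\varepsilon\le1/3$. Then*

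$$\mathbf E\exp\Big\{\frac{\varepsilon n}{\Gamma^2}\big(\mathbb Ef-3\varepsilon\mathbb E|f|-\mathbb E_Sf\big)\Big\}\le2 .$$

Integration over level sets makes this estimate uniform.

**Proposition 4.1.** *Let $S$ be a u.e.M.c. sample of size $n$, and let $0<a\le1$. Let $\mathcal G$ be a class of measurable functions with $|g|\le B$ and finite covering numbers. With confidence $1-\eta$, every $g\in\mathcal G$ satisfies*

$$\mathbb Eg-\mathbb E_Sg\le\frac a2\mathbb E|g|+\frac{144\Gamma^2J}{a^2}+\frac{12B\Gamma^2\ln(2/\eta)}{an},$$

*where*

$$J=\int_0^\infty\min\Big\{\frac12,\frac{\ln\mathcal N(\mathcal G,v)}n\Big\}\,dv .$$

The last tool controls $\mathbb E|g|$. It is a form of the comparison inequalities in [2, 4, 5]. For bounded measurable $h$, put

$$g_h=\ell(h,\cdot)-\ell(f_c,\cdot),\qquad w_h=\min\{(1-f_ch)_+,2\},\qquad\tilde g_h(z)=yf_c(x)w_h(x).$$

**Lemma 4.2.** *We have $g_h\ge\tilde g_h$. For $0<a\le1$, both $g=g_h$ and $g=\tilde g_h$ satisfy*

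$$a\,\mathbb E|g|\le\mathbb Eg+2\psi(a),\qquad0\le L(\operatorname{sgn}h)-L^*\le\mathbb Eg .$$

These three statements are proved in Appendix A.

### 4.2. Main results

The corrected bound holds for every distribution and all sample sizes.

**Theorem 4.1.** *Let $R\le M/\kappa$, $0<a\le1$, $0\le\theta\le1$ and $r\theta<1$. Outside an event of probability at most $\eta$, condition (3.4) implies*

$$\mathcal R(f_{\mathbf z,\lambda})-\mathcal R(f_c)\le4\psi(a)+\sum_{t=1}^T\alpha_t\Big\{\frac{288MC_r\Gamma^2\kappa^{-r}}{a^2(1-r\theta)N_t^\theta}+3\mathcal D(\lambda_t)+\frac{24c'\big(\kappa\sqrt{\mathcal D(\lambda_t)/\lambda_t}+M\big)}{aN_t}\Big\}.$$

The choice $a=1/3$ gives the published inequalities.

**Theorem 4.2.** *Let $M\ge1$, $R\le M/\kappa$, and $|f_\rho|\ge1/3$ almost surely. Let $\tau\ge0$ satisfy*

$$r(1-\tau r)\le1-4^{-r}. \tag{4.1}$$

*Outside an event of probability at most $\eta$, condition (3.4) implies (3.1). If (3.2) holds and $\tau=(1-s)\beta/r$, it also implies (3.3).*

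For the misclassification rate, condition (3.4) can be removed at the cost of a different constant.

**Theorem 4.3.** *Assume (3.2) with $s<1$, and (2.1) with $r\le1-s$. For each $0<a\le1$, with confidence $1-\eta$,*

$$L(\operatorname{sgn}f_{\mathbf z,\lambda})-L^*\le T\big(4\psi(a)+C'a^{-2}N^{(1-s)\beta-1}\big),$$

*where $C'=576C_r\Gamma^2/(1-r)+3C_s+24c'(\kappa C_s^{1/2}+3)$.*

The theorems are proved in Appendix B.

**Remark 4.1.** (1) Condition (4.1) holds whenever $\tau\ge1/(1+r)$, because $1+r\le4^r$. Thus Theorem 4.2 contains the printed theorems under the tacit assumptions of Remark 3.1. It also allows each label to differ from $f_c(x)$ with conditional probability up to $1/3$.

(2) If $r\le1/2$, then $4^{-r}\le1-r$, so (4.1) holds for every $\tau\ge0$. Such an $r$ is always available for the linear kernel. In particular, $s=1$ gives the rate $1/N$. The proof in [9] does not reach this endpoint, since it needs $0<\tau<(1-s)\beta/r$.

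(3) Since $\psi(a)\le a$ and $a$ is arbitrary, Theorem 4.3 shows that $L(\operatorname{sgn}f_{\mathbf z,\lambda})\to L^*$ in probability as $N\to\infty$ with $T$ fixed.

(4) Compared with [9], the proof needs no Bernstein inequality, no ratio inequality, no splitting of the sample error and no threshold $N^*$. Proposition 4.1 is applied once to each base model.

## 5. Discussions and explanations

This section explains why the printed statements must be changed. All examples use the linear kernel, $T=1$, $\eta=1/10$, and independent samples of size $N\ge N^*$. They are verified in Appendix C.

### 5.1. Noise and the reference function

The first example adapts the classical two-point lower bound [18, Chapter 14].

**Proposition 5.1.** *(1) There are examples with $d=1$ in which (3.2) and (4.1) hold, (3.4) holds for every sample, and both (3.1) and (3.3) fail with probability greater than $\eta$. Such examples exist both for the printed version and for the version with $f_c$.*

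*(2) The printed version of (3.3) also fails for a fixed distribution with $|f_\rho|\ge1/2$, for which the estimator is inconsistent.*

Hence the noise condition cannot be deleted from Theorem 4.2, and $f_c$ cannot be replaced there by $f_\rho$.

### 5.2. Choices of $\tau$ and $R$

**Proposition 5.2.** *There are noise-free examples with $r=2$ in which the following events have probability greater than $\eta$.*

*(1) For any given $0<\tau<1/4$: condition (3.4) holds and (3.1) fails.*

*(2) For $\tau=3/8$, which satisfies (4.1): inequality (3.1) fails.*

Hence neither (4.1) nor (3.4) can be deleted from Theorem 4.2.

## 6. Conclusions

The main theorem of [9] is false at its printed strength. A corrected version follows from a martingale identity and an integration over level sets. It retains the published constants on a larger range than the original argument covers.

Two limitations remain. First, the threshold $1/3$, condition (4.1) and the dependence on $a$ have not been optimized. Second, like the proofs in [9], ours takes the sample sizes as fixed and the stationary law to be $\rho$. An acceptance rule that depends on the loss generally changes the stationary law, so we do not claim that the particular sampler in [9, Algorithm 1] meets these hypotheses.

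## References

1. V. N. Vapnik, *Statistical learning theory*, New York: Wiley, 1998.
2. T. Zhang, Statistical behavior and consistency of classification methods based on convex risk minimization, *Ann. Statist.*, **32** (2004), 56–85.
3. P. Massart, É. Nédélec, Risk bounds for statistical learning, *Ann. Statist.*, **34** (2006), 2326–2366.
4. I. Steinwart, C. Scovel, Fast rates for support vector machines using Gaussian kernels, *Ann. Statist.*, **35** (2007), 575–607.
5. G. Lecué, Optimal rates of aggregation in classification under low noise assumption, *Bernoulli*, **13** (2007), 1000–1022.
6. I. Steinwart, A. Christmann, Fast learning from non-i.i.d. observations, In: *Advances in neural information processing systems 22*, 2009, 1768–1776.
7. H. Hang, Y. Feng, I. Steinwart, J. A. K. Suykens, Learning theory estimates with observations from general stationary stochastic processes, 2016, arXiv:1605.02887.
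8. J. Xu, Y. Y. Tang, B. Zou, Z. Xu, L. Li, Y. Lu, et al., The generalization ability of SVM classification based on Markov sampling, *IEEE Trans. Cybern.*, **45** (2015), 1169–1179.
9. H. Jiang, Y. Yang, B. Zou, J. Xu, Generalization analysis of tuning-free, Markov-ensemble SVM with distributed applications, *AIMS Math.*, **11** (2026), 13683–13709.
10. P.-M. Samson, Concentration of measure inequalities for Markov chains and Φ-mixing processes, *Ann. Probab.*, **28** (2000), 416–461.
11. M. D. Donsker, S. R. S. Varadhan, Asymptotic evaluation of certain Markov process expectations for large time, I, *Comm. Pure Appl. Math.*, **28** (1975), 1–47.
12. R. Cerf, A martingale minimax exponential inequality for Markov chains, 2022, arXiv:2211.04856.
13. P. W. Glynn, D. Ormoneit, Hoeffding's inequality for uniformly ergodic Markov chains, *Statist. Probab. Lett.*, **56** (2002), 143–146.
14. D. Huang, X. Li, Bernstein-type inequalities for Markov chains and Markov processes: A simple and robust proof, 2024, arXiv:2408.04930.
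15. J.-X. Zhu, Bernstein-type inequalities for Markov processes via resolvent estimates, 2026, arXiv:2611.21444.
16. C. Cortes, M. Mohri, A. T. Suresh, Relative deviation margin bounds, 2020, arXiv:2006.14950.
17. I. Doron-Arad, I. Mehalel, E. Mossel, Online realizable regression and applications for ReLU networks, 2026, arXiv:2602.19172.
18. L. Devroye, L. Györfi, G. Lugosi, *A probabilistic theory of pattern recognition*, New York: Springer, 1996.

## Appendix A. Proofs of the main tools

**Proof of Lemma 4.1.** The function $F=\varepsilon|f|-f$ takes values in an interval of length 2. Hence $|P^jF-\mathbb EF|\le2\gamma_0\varrho^j$ for $j\ge0$, and these bounds sum to $2\gamma_0/(1-\varrho)\le\Gamma^2$. Put $b=\varepsilon/\Gamma^2$ and

$$V=1+b\sum_{j\ge0}(P^jF-\mathbb EF).$$

Then $|V-1|\le\varepsilon$ and $V-PV=b(F-\mathbb EF)$.

For any number $v$ with $|v-1|\le\varepsilon$, we have $0\le F+vf\le2\varepsilon|f|$ and $v\ge2/3$. Therefore $-f\le F/v\le-f+3\varepsilon|f|$ everywhere. Taking $v=V(z)$ and using $\ln x\ge1-1/x$ gives

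$$\ln\frac{V(z)}{PV(z)}\ge b\,\frac{F(z)-\mathbb EF}{V(z)}\ge b\big(\mathbb Ef-3\varepsilon\mathbb E|f|-f(z)\big).$$

So the exponential in the lemma is at most $\prod_{i=1}^nV(z_i)/PV(z_i)$. Extend the chain by one step. Successive conditioning gives

$$\mathbf E\Big[V(z_{n+1})\prod_{i=1}^n\frac{V(z_i)}{PV(z_i)}\Big]=\mathbf EV(z_1).$$

The product therefore has expectation at most $(1+\varepsilon)/(1-\varepsilon)\le2$. ■

**Proof of Proposition 4.1.** Both sides of the claim are continuous in $g$. We may therefore let $g$ range over a countable dense subset of $\mathcal G$, which makes the suprema below measurable.

Put $\varepsilon=a/12$ and $k=\varepsilon n/\Gamma^2$. For $u>0$, the functions

$$\phi_u(v)=\mathbf 1_{\{v>u\}}-\mathbf 1_{\{v<-u\}},\qquad\omega(v)=v-3\varepsilon|v|$$

are nondecreasing. Define

$$W_u=\sup_g\big\{\mathbb E\,\omega(\phi_u(g-2\varepsilon u))-\mathbb E_S\phi_u(g)\big\}.$$

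If $\|g-c\|_\infty\le\varepsilon u$, then $g-2\varepsilon u\le c-\varepsilon u\le g$. The expression in braces is then at most $\mathbb E\omega(f)-\mathbb E_Sf$, where $f=\phi_u(c-\varepsilon u)$. Summing Lemma 4.1 over the centers $c$ of a minimal cover gives $\mathbf Ee^{kW_u}\le2\mathcal N(\mathcal G,\varepsilon u)$. Also $kW_u\le2k\le n/2$. Thus

$$\mathbf Ee^{kW_u-H(u)}\le2,\qquad H(u):=\min\{n/2,\ln\mathcal N(\mathcal G,\varepsilon u)\}.$$

By Jensen's inequality, $\mathbf E\exp\{B^{-1}\int_0^B(kW_u-H(u))\,du\}\le2$. Since $\int_0^BH(u)\,du\le nJ/\varepsilon$, Markov's inequality shows that with confidence $1-\eta$,

$$\int_0^BW_u\,du\le\frac{\Gamma^2J}{\varepsilon^2}+\frac{B\Gamma^2\ln(2/\eta)}{\varepsilon n}. \tag{A.1}$$

Finally, let $|v|\le B$. Then $\int_0^B\phi_u(v)\,du=v$. Since $\varepsilon\le1/12$, we also have

$$\int_0^B\omega(\phi_u(v-2\varepsilon u))\,du\ge\frac{1-3\varepsilon}{1+2\varepsilon}v_+-\frac{1+3\varepsilon}{1-2\varepsilon}(-v)_+\ge v-6\varepsilon|v|.$$

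By Fubini's theorem, the left side of (A.1) is at least $\mathbb Eg-\frac a2\mathbb E|g|-\mathbb E_Sg$ for every $g$. ■

**Proof of Lemma 4.2.** Put $m=f_c(x)h(x)$. If $y=f_c(x)$, then $g_h=(1-m)_+\ge w_h$. Otherwise $g_h=\max\{m-1,-2\}\ge-w_h$. So $g_h\ge\tilde g_h$.

Let $g\in\{g_h,\tilde g_h\}$. The map $v\mapsto v-a|v|$ is nondecreasing, $\mathbb E(yf_c(x)\mid x)=|f_\rho(x)|$, and $0\le w_h\le2$. Hence

$$\mathbb Eg-a\mathbb E|g|\ge\mathbb E\big[(|f_\rho|-a)w_h\big]\ge-2\psi(a).$$

Moreover, $w_h\ge1$ wherever $\operatorname{sgn}h\ne f_c$. Conditioning on $x$ gives

$$L(\operatorname{sgn}h)-L^*=\mathbb E\big[|f_\rho|\mathbf 1_{\{\operatorname{sgn}h\ne f_c\}}\big]\le\mathbb E\big[|f_\rho|w_h\big]\le\mathbb Eg. \tag{A.2}$$

This proves the second claim. ■

## Appendix B. Proofs of the theorems

**Proof of Theorem 4.1.** Fix $t$, and write $\lambda=\lambda_t$, $n=N_t$, $S=S_t$ and $\hat h=h_{\mathbf z,\lambda_t}$. Consider the class

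$$\mathcal G=\{g_h-g_{h_\lambda}:h\in\mathcal B_R\}.$$

Lemma 4.2 gives $\mathbb Eg_{h_\lambda}\ge0$, so $\lambda\|h_\lambda\|_K^2\le\mathcal D(\lambda)$. As the hinge loss is 1-Lipschitz, $\mathcal G$ is bounded by $B=M+\kappa\sqrt{\mathcal D(\lambda)/\lambda}$. For the same reason, $\ln\mathcal N(\mathcal G,v)$ is at most $C_r\kappa^{-r}(M/v)^r$ and vanishes for $v\ge M$. Using $C_r\kappa^{-r}\ge1/2$ and $\min\{1,x\}\le x^\theta$, we get

$$J\le C_r\kappa^{-r}\int_0^M\Big(\frac{(M/v)^r}n\Big)^\theta dv=\frac{MC_r\kappa^{-r}}{(1-r\theta)n^\theta}.$$

Apply Proposition 4.1 with $\eta/T$ in place of $\eta$, and put $\Delta=144\Gamma^2J/a^2+12Bc'/(an)$. The definition of $\hat h$ gives $\mathbb E_S(g_{\hat h}-g_{h_\lambda})\le\lambda\|h_\lambda\|_K^2$. On the event of the proposition, if $\hat h\in\mathcal B_R$, the triangle inequality and Lemma 4.2 yield

$$\mathbb Eg_{\hat h}-\mathbb Eg_{h_\lambda}\le\lambda\|h_\lambda\|_K^2+\tfrac12\big(\mathbb Eg_{\hat h}+\mathbb Eg_{h_\lambda}\big)+2\psi(a)+\Delta .$$

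Rearranging,

$$\mathbb Eg_{\hat h}\le3\mathcal D(\lambda)+4\psi(a)+2\Delta. \tag{B.1}$$

The left side equals $\mathcal R(\hat h)-\mathcal R(f_c)$. A union bound over $t$ and the convexity of $\mathcal R$ finish the proof. ■

**Proof of Theorem 4.2.** Take $a=1/3$ and $\theta=(1-\tau r)_+$ in Theorem 4.1. Then $\psi(a)=0$, and (4.1) gives $1-r\theta\ge4^{-r}$. Since $288\cdot9\le3584$, $24\cdot3\le112$ and $M\le M^{r+1}$, inequality (3.1) follows.

Now assume (3.2), and put $\nu=(1-s)\beta\in[0,1)$. Since $s\beta>1-\nu$ and $t\le N_t$,

$$\mathcal D(\lambda_t)\le C_sN_t^{\nu-1},\qquad\sqrt{\mathcal D(\lambda_t)/\lambda_t}\le C_s^{1/2}(tN_t)^{\nu/2}\le C_s^{1/2}N_t^\nu. \tag{B.2}$$

Insert these bounds into (3.1) with $\tau r=\nu$. Then $N_t\ge N$ and (A.2) give (3.3). ■

**Proof of Theorem 4.3.** Keep the notation above. Comparison with $h=0$ shows that $\|\hat h\|_K\le\lambda^{-1/2}$ for every sample. This time use the class

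$$\mathcal G=\{\tilde g_h-g_{h_\lambda}:\|h\|_K\le\lambda^{-1/2}\}.$$

It is bounded by $B=3+\kappa\sqrt{\mathcal D(\lambda)/\lambda}$ and lies in one ball of radius 2. The map $h\mapsto\tilde g_h$ is 1-Lipschitz in the sup norm, and $\lambda^{-r/2}\le n^{\beta r}\le n^\nu$. Hence

$$J\le\frac{C_r\lambda^{-r/2}}n\int_0^2v^{-r}\,dv\le\frac{2C_r}{1-r}\,n^{\nu-1}.$$

Since $\tilde g_{\hat h}\le g_{\hat h}$, we still have $\mathbb E_S(\tilde g_{\hat h}-g_{h_\lambda})\le\lambda\|h_\lambda\|_K^2$. So (B.1) holds with $\tilde g_{\hat h}$ on the left and these values of $B$ and $J$. By (A.2), (B.2) and a union bound, with confidence $1-\eta$,

$$L(\operatorname{sgn}h_{\mathbf z,\lambda_t})-L^*\le4\psi(a)+C'a^{-2}N^{\nu-1}\qquad(1\le t\le T).$$

If a convex combination has sign different from $f_c(x)$, then so does one of the functions being combined. By the identity in (A.2), the excess misclassification rate of the ensemble is therefore at most the sum of those of the base models. ■

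## Appendix C. Proofs of the counterexamples

Independent samples satisfy Definition 2.1 with $\gamma_0=1$ and $\varrho=1/4$, so we take $\Gamma^2=8$.

**Proof of Proposition 5.1.** Let $\mathcal X=\{0,1\}$, $h(x)=wx$ and $\kappa=M=R=1$. Give $x=1$ probability $p$, let $f_\rho(1)=\delta\in(0,1)$, and give $x=0$ a deterministic label $y_0$. Take

$$r=\tfrac14,\qquad\tau=1,\qquad s=\tfrac78,\qquad\beta=2,\qquad\lambda=N^{-2}.$$

Then (4.1) holds, and $C_r$ and $N^*$ do not depend on $N$, $p$ or $\delta$.

Clipping $w$ to $[-1,1]$ increases no loss, so (3.4) always holds. For $|w|\le1$,

$$\mathcal R(h)=1-p\delta w,\qquad\mathcal R_S(h)=1-wU/N,\qquad U=\sum_{i=1}^Nx_iy_i .$$

Also $\mathcal R(f_\rho)=p(1-\delta^2)$ and $\mathcal R(f_c)=p(1-\delta)$. Choose $p=1/(1+\delta-\delta^2)$ for the printed version, and $p=1$ for the version with $f_c$. In either case $p\ge4/5$ and the reference risk equals $1-p\delta$. Consequently

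$$0\le\mathcal D(\lambda')=\min_{|w|\le1}\{p\delta(1-w)+\lambda'w^2\}\le\min\{1,\lambda'\}\le(\lambda')^s\qquad(\lambda'>0).$$

Thus (3.2) holds with $C_s=1$. The right sides of (3.1) and (3.3) are $O(N^{-3/4})$, uniformly in $\delta$.

(1) Take $y_0=1$ and $\delta=N^{-1/2}$. By the Lindeberg central limit theorem, $U/\sqrt N$ converges in law to a normal variable with mean 1 and variance 1. So the probability that $U\le-1$ tends to $\Phi(-1)>0.15$, where $\Phi$ is the standard normal distribution function.

On this event, for $N\ge2$, the objective $1-wU/N+w^2/N^2$ is increasing on $[-1,1]$. The SVM therefore returns $w=-1$. The left sides of (3.1) and (3.3) then equal $2pN^{-1/2}$ and $pN^{-1/2}$, so both inequalities fail for large $N$.

(2) In the printed version, take $\delta=1/2$, $p=4/5$ and $y_0=-1$. Every linear classifier predicts $+1$ at $x=0$. Hence $L-L^*\ge1/5$ for every sample and every $N$. ■

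**Proof of Proposition 5.2.** Let $m=N^3$, and let $e_0,\dots,e_m$ be an orthonormal basis of $\mathbb R^{m+1}$. Give the point $e_0$ label $-1$ and mass $1/N$. Give the points $e_0+e_j$, $1\le j\le m$, label $+1$ and equal shares of the remaining mass. Let $\mathcal X$ consist of these points. Then $\kappa=\sqrt2$, and we take $R=\sqrt2$ and $M=2$.

To check (2.1), round each coordinate of a vector in the unit ball toward zero, to a multiple of $v/2$. This changes the linear function by at most $v$ on $\mathcal X$. The rounded vector is $(v/2)q$, where $q$ is an integer vector with $\|q\|_1\le\|q\|_2^2\le4/v^2$. There are at most $(2m+3)^{4/v^2}$ such vectors. So (2.1) holds with $r=2$ and $C_2=4\ln(2m+3)=O(\ln N)$. In both parts of the proposition, $N\ge N^*$ for large $N$.

Let $b\in\{N^{-1/2},1/2\}$ and $\lambda=1/(2N(Nb-1))$. Testing the vector $e_0$ gives $\mathcal D(\lambda)\le2/N+\lambda$, and hence $\mathcal D(\lambda)/\lambda\le4Nb$. The right side of (3.1) is therefore

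$$O(N^{2\tau-1}\ln N)+O\big(\sqrt{b/N}\big). \tag{C.1}$$

With probability tending to $1/e$, the sample consists of one copy of $e_0$ and $N-1$ distinct points $e_0+e_j$, $j\in I$. On this event, for large $N$, the SVM returns

$$w=(1-b)e_0+b\sum_{j\in I}e_j .$$

Indeed, all positive sample points have margin exactly 1, and $\xi=b/(Nb-1)$ lies in $[0,1]$. So the objective has at $w$ the subgradient

$$\frac1N\Big(e_0-\xi\sum_{j\in I}(e_0+e_j)\Big)+2\lambda w=0 .$$

Every unseen positive point has loss $b$, so the left side of (3.1) is at least $(1-o(1))b$.

For part (1), take $b=N^{-1/2}$. Then $\|w\|^2\le2$, so (3.4) holds, while (C.1) is $o(b)$ for $\tau<1/4$. For part (2), take $b=1/2$ and $\tau=3/8$. Then (C.1) tends to zero, while the left side is at least $1/2-o(1)$. ■
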